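\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\set}{\mathcal}
\newcommand{\EI}{E_{\mathrm{I}}}
\newcommand{\EII}{E_{\mathrm{II}}}
\newcommand{\Eall}{E_{\mathrm{all}}}
\newcommand{\Elin}{E_{\mathrm{lin}}}
\allowdisplaybreaks

\begin{document}

\title{On Two-Stage Guessing with Linear Descriptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An i.i.d.\ sequence $X^n$ is recovered by guessing first a description $f(X^n)$ and then $X^n$ itself. The cost is the exponent of the $\rho$-th moment of the total number of guesses, where $\rho>0$ is fixed. We ask how small this exponent can be made by linear maps $f$ of any block length and any rate, and we prove two results.
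(1)~For a source with full support on a finite abelian group, linear descriptions match the exponent of unrestricted descriptions if and only if the source is uniform.
(2)~For a Bernoulli($p$) source and $\F_2$-linear maps, the best exponent as $p\to0$ has order $p^{2/(2+\rho)}$ if $\rho\le1$, and order $p^{(1+3\rho)/((1+\rho)(1+2\rho))}$ if $\rho>1$. Its ratio to the unrestricted exponent tends to an explicit constant if $\rho\le1$ (namely $4/3$ for the expected number of guesses), and to infinity if $\rho>1$. In this limit, single parity checks on disjoint blocks are optimal among all linear maps if $\rho\le1$, and optimal to within a factor of $1.061$ if $\rho>1$.
\end{abstract}

\section{Introduction}

In the guessing problem of Massey \cite{Massey94} and Arikan \cite{Arikan96}, candidates for an i.i.d.\ sequence $X^n$ are tested one at a time until the right one is found. Under the best order of testing, the $\rho$-th moment of the number of guesses has exponent $\rho H_{1/(1+\rho)}(X)$.

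Graczyk and Sason \cite{GS21}, following Graczyk and Lapidoth \cite{GL19}, showed that this exponent can be lowered if the guesser may first test candidates for a description of $X^n$. They found the exponent of every letter-by-letter description, proposed a description based on Huffman merging, and asked for the best description of a whole block \cite[Section~V]{GS21}. If every map is allowed, a short argument, recalled in Section~\ref{sec:prelim}, gives the exponent
\begin{equation}\label{eq:intro-all}
 \Eall=\frac{\rho}{2}\,H_{\frac{2}{2+\rho}}(X).
\end{equation}

This paper asks how much of that improvement is available to \emph{linear} descriptions, such as checksums, syndromes and linear hashes. Let $\Elin$ be the infimum of the exponent over all linear maps, with no limit on their block length or rate. Our results are as follows.
\begin{enumerate}[1)]
\item If $X$ has full support on a finite abelian group and is not uniform, then $\Elin>\Eall$ for every $\rho>0$. For a uniform source the two are equal. For a Bernoulli($p$) source and fixed $\rho$, the gap has order $(1-2p)^2$ as $p\to\frac12$. These statements are derived in Section~\ref{sec:group} and collected in Theorem~\ref{thm:group}.
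\item If $X$ is Bernoulli($p$), the maps are $\F_2$-linear and $\rho$ is fixed, then as $p\to0$,
\begin{equation}\label{eq:intro-ratio}
 \frac{\Elin}{\Eall}=
 \begin{dcases}
 \frac{2}{2+\rho}\,(1+\rho)^{\frac{1+\rho}{2+\rho}}+o(1), & \rho<1,\\
 \frac43+o(1), & \rho=1,\\
 \Theta\Bigl(p^{-\frac{\rho(\rho-1)}{(1+\rho)(2+\rho)(1+2\rho)}}\Bigr), & \rho>1.
 \end{dcases}
\end{equation}
Thus the price of linearity stays bounded up to the first moment and is unbounded beyond it. The upper bounds come from cutting $X^n$ into blocks and describing each block by its parity. The main work is to show that no linear code does better, up to a factor of $1+o(1)$ if $\rho\le1$ and of $1.061+o(1)$ if $\rho>1$. This is Theorem~\ref{thm:sparse} in Section~\ref{sec:sparse}. We do not determine the exact constant for $\rho>1$.
\end{enumerate}

The question is of interest because a description has to be both easy to guess and informative, and the usual linear constructions do not achieve this. For a sparse source, keeping half of the bits or applying a random linear hash leaves an exponent of $p^{1/(1+\rho)+o(1)}$, which is the same power of $p$ as with no description. Parity checks lower the exponent by a power of $p$. The converse rests on two inequalities that hold for every binary linear code. One bounds the second derivative of the syndrome entropy in the noise level (Lemma~\ref{lem:concave}). The other bounds the weight enumerator from below in terms of the syndrome entropy (Lemma~\ref{lem:return}).

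Guessing in stages was studied earlier, under a fidelity criterion, by Merhav, Roth and Arikan \cite{MRA99}. The idea behind \eqref{eq:intro-all}, which is to divide the rate evenly between the stages, goes back to that setting. For $\rho<1$, the converse part of \eqref{eq:intro-all} is also a case of the chain rule of Dupuis \cite{Dupuis15}. We use \eqref{eq:intro-all} only as a benchmark. Guessing within a given coset, which corresponds to the second stage alone, is treated in \cite{Tavakoli26}. Converses for linear encoders are known in other problems. Wu \cite{Wu26} settled a question of Ancheta and Massey by showing that time sharing is optimal for linear lossy compression of a Bernoulli source. Girish, Cung and Telatar \cite{GCT26} showed that truncation is the best linear scheme in certain distributed hypothesis tests. We know of no earlier lower bound on $\Elin$ that uses linearity.

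\section{Preliminaries}
\label{sec:prelim}

We use the following notation.
\begin{itemize}
\item Logarithms are natural. The binary entropy and binary divergence are $h(\cdot)$ and $d(\cdot\|\cdot)$.
\item The sequence $X^n$ is i.i.d.\ with a probability mass function (PMF) $P$ that is positive on a finite set $\set X$ of size $m$. The image of a PMF $\mu$ under a map $f$ is $f_*\mu$.
\item The order $\rho>0$ is fixed, and $\alpha:=\frac1{1+\rho}$, $\beta:=\frac2{2+\rho}$.
\item If $\set X$ is an abelian group, a map on $\set X^n$ is \emph{linear} if it is a homomorphism into an abelian group. For $\set X=\F_2$, this amounts to multiplication by a binary matrix.
\end{itemize}

\begin{definition}[R\'enyi entropy and Arimoto's conditional entropy]
For finite-valued $U,V$ and $\lambda\in(0,1)$,
\begin{equation}
 H_\lambda(U):=\frac{1}{1-\lambda}\log\sum_u P_U(u)^\lambda,\qquad
 H_\lambda(U|V):=\frac{\lambda}{1-\lambda}\log\sum_v\Bigl(\sum_u P_{UV}(u,v)^\lambda\Bigr)^{1/\lambda}.
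\end{equation}
\end{definition}

\begin{proposition}[Arikan \cite{Arikan96}]\label{prop:arikan}
Let $U$ take at most $M$ values, and let $G$ be the number of guesses used to find $U$ when $V$ is known. Every strategy satisfies $\E[G^\rho]\ge(1+\log M)^{-\rho}e^{\rho H_\alpha(U|V)}$. Guessing by decreasing posterior probability gives $\E[G^\rho]\le e^{\rho H_\alpha(U|V)}$.
\end{proposition}

Let $f$ be any map on $\set X^n$, and let $Y:=f(X^n)$. In the scheme of \cite{GS21}, Stage~1 tests candidates for $Y$ until it succeeds, and Stage~2 then does the same for $X^n$.

\begin{definition}[Two-stage exponents]
The exponents of the two stages and of the description $f$ are
\begin{equation}
 \EI(f):=\frac\rho n H_\alpha(Y),\qquad \EII(f):=\frac\rho n H_\alpha(X^n|Y),\qquad E(f):=\max\{\EI(f),\EII(f)\}.
\end{equation}
The infimum of $E(f)$ over all $n$ and all maps $f$ on $\set X^n$ is $\Eall$. The infimum over all $n$ and all linear maps is $\Elin$.
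\end{definition}

As in \cite[Theorem~1]{GS21}, Proposition~\ref{prop:arikan} shows that the total number of guesses $G$ satisfies
\begin{equation}\label{eq:operational}
 (1+n\log m)^{-\rho}\,e^{nE(f)}\le\min\E[G^\rho]\le 2^{\rho+1}e^{nE(f)},
\end{equation}
where the minimum is over guessing strategies. Applying two maps to disjoint blocks shows that $n\min_fE(f)$ is subadditive in $n$, with or without linearity. By Fekete's lemma, $\Eall$ and $\Elin$ are therefore the limits of $\frac1n\log\E[G^\rho]$ under the best description of each kind.

The lower bound in \eqref{eq:operational} remains valid if the guesser may abandon Stage~1, or interleave the two kinds of questions, provided that it ends with a correct guess of $X^n$. To see this, list the questions that are asked while all answers are negative, and replace each guess $x^n$ by $f(x^n)$. This list finds $Y$ within $G$ steps. Moreover, a guesser who is told $Y$ can simulate the strategy and find $X^n$ within $G$ guesses. All our converses thus cover these strategies as well.

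The next lemma is the standard variational bound on guessing exponents (cf.\ \cite{AM98}).

\begin{lemma}\label{lem:var}
For every map $f$ on $\set X^n$ and every PMF $Q$ on $\set X$,
\begin{align}
 \EI(f)&\ge\frac\rho nH(f_*Q^n)-\frac1nD(f_*Q^n\|f_*P^n)\ \ge\ \frac\rho nH(f_*Q^n)-D(Q\|P),\label{eq:var1}\\
 \EII(f)&\ge\rho\Bigl(H(Q)-\frac1nH(f_*Q^n)\Bigr)-D(Q\|P).\label{eq:var2}
\end{align}
\end{lemma}
\begin{proof}
Let $\tilde X\sim Q^n$ and $\tilde Y:=f(\tilde X)$. After multiplication by $n$, the middle term of \eqref{eq:var1} and the right side of \eqref{eq:var2} equal, respectively,
\[
 (1+\rho)\,\E\log\frac{P_Y(\tilde Y)^\alpha}{P_{\tilde Y}(\tilde Y)}
 \qquad\text{and}\qquad
 \E\biggl[(1+\rho)\log\frac{P^n(\tilde X)^\alpha}{P_{\tilde X|\tilde Y}(\tilde X|\tilde Y)}-\log P_{\tilde Y}(\tilde Y)\biggr].
\]
Apply Jensen's inequality once to the first expression. Apply it twice to the second, first conditionally on $\tilde Y$ and then over $\tilde Y$. The last step of \eqref{eq:var1} is data processing.
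\end{proof}

\begin{proposition}[Unrestricted descriptions]\label{prop:all}
Let $Q$ be the PMF proportional to $P^\beta$. Then
\begin{equation}\label{eq:all}
 \Eall=\frac\rho2H_\beta(X)=\frac\rho2H(Q)-D(Q\|P).
\end{equation}
\end{proposition}
\begin{proof}
The last two expressions both equal $(1+\frac\rho2)\log\sum_xP(x)^\beta$. Averaging \eqref{eq:var1} and \eqref{eq:var2} gives the lower bound. For the upper bound, let $J(x^n)$ be the rank of $x^n$ by decreasing probability, and let $f:=\lceil\sqrt J\,\rceil$. At most $2y-1$ sequences have $f=y$. Testing $y=1,2,\ldots$ in Stage~1 therefore gives $G\le3f(X^n)\le6\sqrt{J(X^n)}$. Proposition~\ref{prop:arikan}, with $\rho/2$ in place of $\rho$, yields $\E[G^\rho]\le6^\rho e^{n\rho H_\beta(X)/2}$. Now use \eqref{eq:operational} and let $n\to\infty$.
\end{proof}

\section{Linear Descriptions: Sources on a Finite Abelian Group}
\label{sec:group}

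Let $\set X$ be an abelian group, let $P$ be nonuniform, and let $Q$ be as in Proposition~\ref{prop:all}. Write $D:=D(Q\|P)>0$. For a linear map $f$ on $\set X^n$, define
\begin{equation}
 \eta:=E(f)-\Eall,\qquad h_Q:=\frac1nH(f_*Q^n),\qquad \Delta:=D-\frac1nD(f_*Q^n\|f_*P^n)\ge0.
\end{equation}
Lemma~\ref{lem:var} gives $E(f)\ge\rho h_Q-D+\Delta$ and $E(f)\ge\rho(H(Q)-h_Q)-D$. By \eqref{eq:all}, it follows that
\begin{equation}\label{eq:eta}
 \eta\ge\frac\Delta2,\qquad h_Q\le\frac{H(Q)}2+\frac\eta\rho.
\end{equation}
A nearly optimal description must thus keep almost all of the divergence between $Q^n$ and $P^n$, while discarding half of the entropy. We show that a linear map cannot do both.

We first introduce some constants that do not depend on $n$ or $f$. Let
\[
 K:=\{k\in\set X: P(x+k)=P(x)\text{ for all }x\},
\]
which is a proper subgroup of $\set X$. Let $g:=\log(Q/P)$ and $\omega:=\max g-\min g$. For $u\in\set X$, define the vector $\phi(u):=(g(u+v))_{v\in\set X}$. Since $g$ differs from $(\beta-1)\log P$ by a constant, $\phi(u)=\phi(u')$ if and only if $u-u'\in K$. Let $\delta>0$ be the least Euclidean distance between distinct values of $\phi$. For $0<\varepsilon<m\min_xQ(x)$, put
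\begin{equation}
 R(x):=\frac{Q(x)-\varepsilon/m}{1-\varepsilon},\qquad
 S(x):=(1-\varepsilon)\mathbf 1\{x=0\}+\frac\varepsilon m,\qquad
 \kappa:=\frac{\varepsilon}{m\max\{2,\omega\}}.
\end{equation}
Then $R$ and $S$ are PMFs whose convolution is $Q$.

\begin{lemma}\label{lem:coupling}
Let $U^n\sim R^n$, and let $\bar U_i$ be the coset $U_i+K$. For every linear map $f$ on $\set X^n$,
\begin{equation}\label{eq:coupling}
 \Delta\ge\frac{\kappa\delta^2}{4m}\Bigl(\frac1nH\bigl(\bar U^n\,\big|\,f(U^n)\bigr)\Bigr)^2.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:coupling}.
\end{proof}

To bound the conditional entropy in \eqref{eq:coupling}, let $L:=K^n\cap\ker f$. Given its coset of $L$, the sequence $X^n$ is uniform on that coset, and the coset determines $Y$. Hence $H(X^n|Y)\ge\log|L|$. Applying \eqref{eq:var2} with $P$ in place of $Q$, and then \eqref{eq:all}, we get
\begin{equation}\label{eq:L}
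 \frac1n\log|L|\le\frac{E(f)}\rho=\frac{H(Q)}2+\frac{\eta-D}\rho.
\end{equation}
The pair $(\bar U^n,f(U^n))$ confines $U^n$ to one coset of $L$. Also $H(f(U^n))\le nh_Q$, because $f_*Q^n$ is the convolution of $f_*R^n$ and $f_*S^n$. The chain rule therefore gives
\begin{align}
 \frac1nH\bigl(\bar U^n\,\big|\,f(U^n)\bigr)
 &\ge H(R)-h_Q-\frac1n\log|L|\label{eq:cond1}\\
 &\ge H(R)-H(Q)+\frac{D-2\eta}{\rho},\label{eq:cond2}
\end{align}
where \eqref{eq:cond2} follows from \eqref{eq:eta} and \eqref{eq:L}.

Choose $\varepsilon$ so small that $H(R)\ge H(Q)-D/(3\rho)$. If $\eta\le D/6$, then \eqref{eq:cond2} is at least $D/(3\rho)$. By \eqref{eq:eta} and \eqref{eq:coupling}, every linear map of every block length thus satisfies
\begin{equation}\label{eq:gap}
 E(f)-\Eall\ge\min\Bigl\{\frac D6,\ \frac{\kappa\delta^2D^2}{72\,m\rho^2}\Bigr\}>0.
\end{equation}
In the other direction, the truncation $f(x_1,x_2)=x_1$ shows that, for every source,
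\begin{equation}\label{eq:trunc}
 \Elin\le\frac\rho2H_\alpha(X).
\end{equation}
For a uniform source, the right side equals $\Eall$.

The same argument gives the order of the gap for a Bernoulli($p$) source as $p\to\frac12$. Take $\varepsilon=\frac12$. Here $L$ is trivial, $\omega=(1-\beta)\bigl|\log\frac{1-p}p\bigr|$ and $\delta^2=2\omega^2$. Both $H(R)$ and $H(Q)$ tend to $\log2$. For $p$ close to $\frac12$ we therefore have $\kappa=\frac18$, and by \eqref{eq:eta} the right side of \eqref{eq:cond1} is at least $0.3-\eta/\rho$. Hence $\eta\ge\min\{\rho/20,\ \omega^2/1024\}$. On the other hand, \eqref{eq:trunc} gives $\Elin-\Eall\le\frac\rho2(\log2-h(p))=O((1-2p)^2)$.

We have proved the following theorem.

\begin{theorem}\label{thm:group}
Let $P$ be a positive PMF on a finite abelian group, and fix $\rho>0$.
\begin{enumerate}[a)]
\item $\Elin=\Eall$ if and only if $P$ is uniform. Otherwise, every linear description satisfies \eqref{eq:gap}.
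\item For a Bernoulli($p$) source on $\F_2$, $\Elin-\Eall=\Theta\bigl((1-2p)^2\bigr)$ as $p\to\frac12$.
\end{enumerate}
\end{theorem}

\section{Linear Descriptions: Sparse Binary Sources}
\label{sec:sparse}

We now let $X$ be Bernoulli($p$) on $\F_2$ and let $p\to0$. Put $\tau:=\frac{\rho}{1+2\rho}$ and
\begin{equation}\label{eq:constants}
 \gamma:=\begin{dcases}\frac{2}{2+\rho},&\rho\le1,\\ \frac{1+3\rho}{(1+\rho)(1+2\rho)},&\rho>1,\end{dcases}
 \qquad\quad
 c_\rho:=\begin{dcases}(1+\rho)^{\frac{1+\rho}{2+\rho}},&\rho<1,\\ 2,&\rho=1,\\ (1+\rho)\,2^{-\tau},&\rho>1.\end{dcases}
\end{equation}
In all cases, $\alpha<\gamma<\min\{1,2\alpha\}$.

\begin{theorem}\label{thm:sparse}
Fix $\rho>0$, and let $X$ be Bernoulli($p$) on $\F_2$. As $p\to0$, the following hold.
\begin{enumerate}[a)]
\item For a suitable $N=N(p,\rho)$, the parity check $f(x^N)=x_1+\dots+x_N$ has $E(f)=(c_\rho+o(1))\,p^\gamma$.
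\item If $\rho\le1$, then $\Elin=(c_\rho+o(1))\,p^\gamma$.
\item If $\rho>1$, then
\begin{equation}
 (\theta_\rho c_\rho-o(1))\,p^\gamma\le\Elin\le(c_\rho+o(1))\,p^\gamma,\qquad
 \theta_\rho:=\frac{2^{1-\tau}}{2-\tau}>\frac{2\sqrt2}{3}>\frac1{1.061}.
\end{equation}
\end{enumerate}
\end{theorem}

By Proposition~\ref{prop:all}, $\Eall=(1+\frac\rho2)\log\bigl(p^\beta+(1-p)^\beta\bigr)\sim(1+\frac\rho2)p^\beta$. Dividing by this gives the next statement.

\begin{corollary}
For fixed $\rho>0$ and a Bernoulli($p$) source on $\F_2$, \eqref{eq:intro-ratio} holds as $p\to0$.
\end{corollary}

The proof of Theorem~\ref{thm:sparse} has three parts. We first evaluate the parity check. We then state two lemmas on arbitrary binary linear maps, and finally derive the converse from them.

For a map $f$ on $\F_2^n$, let $W_y(z):=\sum_{x:f(x)=y}z^{|x|}$, where $|x|$ is the Hamming weight. With $q:=(p/(1-p))^\alpha\sim p^\alpha$, the definitions give
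\begin{equation}\label{eq:enumerators}
 \EI(f)=\frac{1+\rho}{n}\log\sum_yP_Y(y)^\alpha,\qquad
 \EII(f)=\log(1-p)+\frac1n\log\sum_yW_y(q)^{1+\rho}.
\end{equation}

\subsection*{A Single Parity Check}

Let $N\to\infty$ with $Np^\alpha\to0$. For the parity of $N$ bits, $\prob[Y=1]\sim Np$, $W_1(q)\sim Nq$ and $W_0(q)-1\sim N^2q^2/2$. By \eqref{eq:enumerators},
\begin{equation}\label{eq:parity}
 \EI(f)\sim(1+\rho)\bigl(p/N^\rho\bigr)^\alpha,\qquad
 \EII(f)\sim N^\rho p+\frac{1+\rho}{2}Np^{2\alpha}.
\end{equation}
The two terms of $\EII(f)$ come from the odd coset and the even coset, and their ratio has order $(Np^\alpha)^{\rho-1}$. The odd coset dominates if $\rho<1$, the even coset dominates if $\rho>1$, and they contribute equally if $\rho=1$. This accounts for the three cases in \eqref{eq:constants}. Take
\[
 N\sim c_\rho^{1/\rho}p^{-\frac1{2+\rho}}\ \ (\rho<1),\qquad
 N\sim p^{-\frac13}\ \ (\rho=1),\qquad
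 N\sim2^{1-\tau}p^{-\frac1{1+2\rho}}\ \ (\rho>1).
\]
In each case $Np^\alpha\to0$, and both expressions in \eqref{eq:parity} are asymptotic to $c_\rho p^\gamma$. This proves Item~a) and the upper bounds in Items b) and c).

\subsection*{Two Lemmas on the Syndrome Entropy}

Let $f(x)=Ax$, where the binary matrix $A$ has columns $a_1,\dots,a_n$. Start from the zero word and flip each bit independently at rate one. At time $s$, the word $Z_s$ is i.i.d.\ Bernoulli($\pi_s$) with $\pi_s:=(1-e^{-2s})/2$. Let $\mu_s$ be the PMF of $AZ_s$ on the column space of $A$. It is positive for $s>0$, and
\begin{equation}\label{eq:mu}
 \mu_s(y)=(e^{-s}\cosh s)^n\,W_y(\tanh s),\qquad
 \frac{\partial\mu_s(y)}{\partial s}=\sum_{i=1}^n\bigl[\mu_s(y+a_i)-\mu_s(y)\bigr].
\end{equation}
Moreover, $\mu_{s+t}$ is the convolution of $\mu_s$ and $\mu_t$. Define
\begin{equation}
 F(s):=\frac{H(\mu_s)}n,\qquad
 \ell(s):=\log\frac es-\frac{F(s)}s,\qquad
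 B(s):=\frac1n\sum_{j=1}^n\sum_y\sqrt{\mu_s(y)\,\mu_s(y+a_j)}.
\end{equation}
For small $s$, the quantity $\ell(s)$ is approximately the entropy that $A$ discards per flipped bit. For the parity of $N\ll1/s$ bits, it is about $\log N$. The Bhattacharyya parameter $B(s)\in[0,1]$ is small when flipping a typical given bit visibly changes the law of the syndrome. The next lemma shows that a small weight enumerator forces $B$ to be small, and that $\ell$ is then almost nondecreasing.

\begin{lemma}\label{lem:concave}
For every binary matrix $A$, the following hold.
\begin{enumerate}[a)]
\item $B$ is nondecreasing, and for $s>0$ and $0<z\le1$,
\begin{equation}\label{eq:Bbound}
 B(s)^2\le\frac2z\Bigl(F(s)+\frac1n\log W_0(z)\Bigr).
\end{equation}
\item For $s>0$, we have $F'(s)\ge0$ and
\begin{equation}\label{eq:second}
 F''(s)\le-\frac{1-B(s)}{s}.
\end{equation}
\item For $0<s_1\le s_2$, we have $\ell(s_2)\ge\ell(s_1)-B(s_2)\log(s_2/s_1)$.
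\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:concave}.
\end{proof}

The second lemma shows that a linear map which discards entropy must have many light words in its kernel. It is the counterpart, for all codes, of the even-coset term in \eqref{eq:parity}.

\begin{lemma}\label{lem:return}
For every binary matrix $A$ and all $s,T>0$,
\begin{equation}\label{eq:return}
 T+\frac1n\log\mu_T(0)\ge2s\Bigl(\ell(s)+\log\frac{eT^2}{4s}\Bigr)-5sB(s).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:return}.
\end{proof}

\subsection*{The Converse}

It suffices to consider linear maps with $E(f)\le2c_\rho p^\gamma$. Below, $s$ is always a multiple of $p^\gamma$ by a positive constant that depends only on $\rho$. All error terms are uniform over $n$ and over these maps.

By \eqref{eq:enumerators}, $\frac1n\log W_0(q)=O(p^\gamma)$. Also $F(s)\le h(\pi_s)=O(p^\gamma\log\frac1p)$. Taking $z=q$ in \eqref{eq:Bbound} gives
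\begin{equation}\label{eq:Bsmall}
 B(s)^2=O\Bigl(p^{\gamma-\alpha}\log\frac1p\Bigr)=o(1).
\end{equation}
Since $\pi_s=s+O(s^2)$ and $p=o(s)$,
\[
 h(\pi_s)=s\log\frac es+o(s),\qquad d(\pi_s\|p)=-s\log\frac{ep}{s}+o(s).
\]
Lemma~\ref{lem:var}, applied to the Bernoulli($\pi_s$) PMF, now yields
\begin{align}
 \frac{\EI(f)}s&\ge(1+\rho)\log\frac es+\log p-\rho\,\ell(s)-o(1),\label{eq:stage1}\\
 \frac{\EII(f)}s&\ge\log\frac es+\log p+\rho\,\ell(s)-o(1).\label{eq:stage2}
\end{align}
For the last two cases below, define $T$ by $\tanh T=q$. Then $T\sim p^\alpha$ and $\log\cosh T=O(p^{2\alpha})=o(s)$.

\emph{The case $\rho<1$.} Let $s_2:=c_\rho p^\gamma$ and $s_1:=s_2/(1+\rho)$, so that $s_1^{1+\rho}s_2=p^2$. Adding \eqref{eq:stage1} at $s_1$ to \eqref{eq:stage2} at $s_2$ gives
\[
 \frac{(2+\rho)E(f)}{s_2}\ge\frac{\EI(f)}{s_1}+\frac{\EII(f)}{s_2}
 \ge2+\rho+\rho\bigl(\ell(s_2)-\ell(s_1)\bigr)-o(1).
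\]
By Lemma~\ref{lem:concave}c) and \eqref{eq:Bsmall}, $\ell(s_2)-\ell(s_1)\ge-o(1)$. Hence $E(f)\ge(1-o(1))\,c_\rho p^\gamma$.

\emph{The case $\rho=1$.} Since $\sum_y\mu_T(y)^2=\mu_{2T}(0)$, equations \eqref{eq:enumerators} and \eqref{eq:mu} give
\[
 \EII(f)=2T+\frac1n\log\mu_{2T}(0)-2\log\cosh T+\log(1-p).
\]
By Lemma~\ref{lem:return}, with $2T$ in place of $T$, and by \eqref{eq:Bsmall},
\begin{equation}\label{eq:rho1}
 \frac{\EII(f)}{2s}\ge\ell(s)+\log\frac{ep}{s}-o(1).
\end{equation}
Add \eqref{eq:stage1} and \eqref{eq:rho1} at $s=p^{2/3}$. The term $\ell(s)$ cancels, and we obtain
\[
 \frac{3E(f)}{2s}\ge3\log\frac es+2\log p-o(1)=3-o(1).
\]
Hence $E(f)\ge(2-o(1))\,p^{2/3}$, which completes the proof of Item~b).

\emph{The case $\rho>1$.} Keep only the term $y=0$ of $\EII(f)$ in \eqref{eq:enumerators}. By \eqref{eq:mu}, Lemma~\ref{lem:return} and \eqref{eq:Bsmall},
\begin{equation}\label{eq:rhobig}
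 \frac{\EII(f)}{2(1+\rho)s}\ge\ell(s)+\log\frac{ep^{2\alpha}}{4s}-o(1).
\end{equation}
Add $\rho$ times \eqref{eq:rhobig} to \eqref{eq:stage1}. Since $1+2\alpha\rho=(1+2\rho)\gamma$, this gives
\[
 \frac{2+3\rho}{2(1+\rho)}\cdot\frac{E(f)}s\ge(1+2\rho)\log\frac{e\,4^{-\tau}p^\gamma}{s}-o(1).
\]
At $s=4^{-\tau}p^\gamma$, we obtain
\[
 E(f)\ge\Bigl((1+\rho)\,\frac{2+4\rho}{2+3\rho}\,4^{-\tau}-o(1)\Bigr)p^\gamma=(\theta_\rho c_\rho-o(1))\,p^\gamma.
\]
Finally, $\tau<\frac12$, and $2^{1-\tau}/(2-\tau)$ decreases on $[0,\frac12]$ to the value $2\sqrt2/3$. This proves Item~c), and with it Theorem~\ref{thm:sparse}.

\subsection*{Comparison with Other Descriptions}

Replace the parity of $N$ bits by their logical OR. Then $W_0=1$, so \eqref{eq:parity} holds without the even-coset term. The computation made for $\rho<1$ now gives
\[
 E(f)\sim(1+\rho)^{\frac{1+\rho}{2+\rho}}\,p^{\frac2{2+\rho}}
\]
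for every $\rho>0$. By Theorem~\ref{thm:sparse}, if $\rho\ge1$ and $p$ is small enough, one OR gate per block has a smaller exponent than every linear map.

Truncation has exponent $\Theta(p^\alpha)$, by \eqref{eq:trunc}. A uniformly random $r\times n$ matrix does little better, whatever the choice of $r=r(n)$. Fix a small $p$ and let $t:=p^\alpha/\log^2(1/p)$, so that $h(t)<H_\alpha(X)/2$. If $r\log2\le nH_\alpha(X)/2$, the power-mean inequality in \eqref{eq:enumerators} gives $\EII(f)\ge\rho H_\alpha(X)/2>t$. Otherwise, the rate exceeds $h(t)$ by a fixed margin, so a random linear map compresses a Bernoulli($t$) source with vanishing error probability. Fano's inequality and \eqref{eq:var1} then give $\EI(f)\ge\rho h(t)-d(t\|p)-o(1)$ with probability tending to one as $n\to\infty$, and $\rho h(t)-d(t\|p)>t$ for small $p$. In both cases, the exponent is at least $t=p^{\alpha+o(1)}$, which is much larger than $p^\gamma$.

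\section{Summary and Outlook}

We have bounded the improvement that linear block descriptions can bring to two-stage guessing. For every nonuniform source of full support on a finite abelian group, they stay a positive distance from the unrestricted optimum (Theorem~\ref{thm:group}). For Bernoulli($p$) sources on $\F_2$ with $p\to0$, their exponent exceeds that optimum by an explicit constant factor if $\rho\le1$, and by a power of $1/p$ if $\rho>1$ (Theorem~\ref{thm:sparse}). The following questions remain open.
\begin{enumerate}[1)]
\item Can $\theta_\rho$ be replaced by $1$ in Theorem~\ref{thm:sparse}, so that parity checks are asymptotically optimal for every $\rho$?
\item What is the value of $\Elin$ for a fixed nonuniform source, and what is the constant in Theorem~\ref{thm:group}b)?
\item Which powers of $p$ can be attained by nested linear descriptions with three or more stages?
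\end{enumerate}

\appendices

\section{Proof of Lemma~\ref{lem:coupling}}
\label{app:coupling}

We construct a PMF on $\set X^n$ that has the same image under $f$ as $Q^n$ but is closer to $P^n$.

For $0\le i\le n$, let $\set F_i$ be the $\sigma$-field generated by $f(U^n),\bar U_1,\dots,\bar U_i$. For $i\ge1$, let
\[
 \xi_i:=\phi(U_i)-\E[\phi(U_i)\,|\,\set F_{i-1}],\qquad \Sigma:=\sum_{i=1}^n\E\|\xi_i\|^2.
\]
The vector $\xi_i$ is $\set F_i$-measurable and has mean zero given $\set F_{i-1}$. Its coordinates sum to zero and are at most $\omega$ in absolute value. Since $S\ge\varepsilon/m\ge\kappa\omega$, the vector $S-\kappa\xi_i$ is a PMF. Given $U^n$, draw $V_1,\dots,V_n$ independently, with $V_i\sim S-\kappa\xi_i$. Conditioning successively on $\set F_{n-1},\dots,\set F_0$ gives
\[
 \prob[V^n=v^n\,|\,\set F_0]=\E\Bigl[\,\prod_{i=1}^n\bigl(S(v_i)-\kappa\xi_i(v_i)\bigr)\Bigm|\set F_0\Bigr]=\prod_{i=1}^nS(v_i).
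\]
Thus $V^n$ has PMF $S^n$ and is independent of $f(U^n)$. By linearity, $f(U^n+V^n)$ has PMF $f_*Q^n$. If $\tilde Q$ denotes the PMF of $U^n+V^n$, data processing gives
\begin{equation}\label{eq:A1}
 D(f_*Q^n\|f_*P^n)\le D(\tilde Q\|P^n)=D(\tilde Q\|Q^n)+\sum_{i=1}^n\E[g(U_i+V_i)].
\end{equation}
For the first term on the right, we use data processing again and bound the divergence by the chi-squared divergence:
\begin{equation}\label{eq:A2}
 D(\tilde Q\|Q^n)\le D(P_{U^nV^n}\|R^n\times S^n)=\sum_{i=1}^n\E\,D(S-\kappa\xi_i\|S)\le\frac{m\kappa^2}{\varepsilon}\,\Sigma\le\frac\kappa2\,\Sigma.
\end{equation}
For the remaining terms,
\begin{equation}\label{eq:A3}
 \E[g(U_i+V_i)]=\E\bigl\langle S-\kappa\xi_i,\ \phi(U_i)\bigr\rangle=D-\kappa\,\E\|\xi_i\|^2.
\end{equation}
Together, \eqref{eq:A1}--\eqref{eq:A3} give $n\Delta\ge\kappa\Sigma/2$.

It remains to bound $\Sigma$. Let $\nu_i$ be the conditional PMF of $\bar U_i$ given $\set F_{i-1}$. The inequality $\log(1+x)\le\sqrt x$ implies $H(\nu_i)\le\sum_c\sqrt{\nu_i(c)(1-\nu_i(c))}$. A variance is half the mean squared distance between two independent copies, so
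\[
 \E\bigl[\|\xi_i\|^2\,\big|\,\set F_{i-1}\bigr]\ge\frac{\delta^2}2\sum_c\nu_i(c)\bigl(1-\nu_i(c)\bigr)\ge\frac{\delta^2}{2m}H(\nu_i)^2,
\]
where the last step is the Cauchy--Schwarz inequality. Since $\sum_i\E[H(\nu_i)]=H(\bar U^n|f(U^n))$, Jensen's inequality gives
\[
 \frac\Sigma n\ge\frac{\delta^2}{2m}\Bigl(\frac1nH\bigl(\bar U^n\,\big|\,f(U^n)\bigr)\Bigr)^2,
\]
and \eqref{eq:coupling} follows.

\section{Proof of Lemma~\ref{lem:concave}}
\label{app:concave}

Fix $s>0$, let $Y_s\sim\mu_s$, and define
\begin{equation}\label{eq:r}
 r_j(y):=\frac{\mu_s(y+a_j)}{\mu_s(y)},\qquad B_j:=\E\sqrt{r_j(Y_s)}.
\end{equation}
Then $\E[r_j(Y_s)]=1$ and $B(s)=\frac1n\sum_jB_j$.

\emph{Item a).} The Bhattacharyya coefficient of two PMFs does not decrease when both are convolved with the same PMF. Hence $B$ is nondecreasing.

The proof of \eqref{eq:Bbound} is an extrinsic-information argument in the spirit of \cite{AKtB04}. Let $\zeta_1,\dots,\zeta_n$ be independent fair bits, independent of $Y_s$, and let $b_j:=H(\zeta_j\,|\,Y_s+\zeta_ja_j)$. If $\vartheta$ is the posterior probability of $\zeta_j=1$ given $Y_s+\zeta_ja_j$, then $B_j=2\,\E\sqrt{\vartheta(1-\vartheta)}$. Since $h(\vartheta)\ge2\vartheta(1-\vartheta)$, we have $B_j^2\le2b_j$. Therefore
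\begin{equation}\label{eq:B1}
 B(s)^2\le\frac2n\sum_{j=1}^nb_j.
\end{equation}
For $I\subseteq\{1,\dots,n\}$, let $O_I:=Y_s+\sum_{j\in I}\zeta_ja_j$, and let $M_I$ be the number of words in $\ker A$ that are supported in $I$. Then
\[
 \sum_{j\in I}b_j=\sum_{j\in I}H(\zeta_j\,|\,O_I,\zeta_{I\setminus\{j\}})\le H(\zeta_I\,|\,O_I)
 \le H(Y_s)+H(\zeta_I\,|\,O_I,Y_s)=nF(s)+\log M_I.
\]
Now let $I$ contain each index independently with probability $z$, so that $\E[M_I]=W_0(z)$. Averaging over $I$ and using Jensen's inequality gives $z\sum_jb_j\le nF(s)+\log W_0(z)$. With \eqref{eq:B1}, this proves \eqref{eq:Bbound}.

\emph{Item b).} We differentiate the entropy twice along the noise semigroup, as in the method of Bakry and \'Emery \cite{BE85}. By \eqref{eq:mu},
\begin{equation}\label{eq:first}
 F'(s)=\frac1n\sum_{j=1}^nD\bigl(\mu_s(\cdot+a_j)\,\big\|\,\mu_s\bigr)=\frac1n\sum_{j=1}^n\E\bigl[r_j(Y_s)\log r_j(Y_s)\bigr]\ge0.
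\end{equation}
The shifted PMF $\mu_s(\cdot+a_j)$ satisfies the same differential equation as $\mu_s$. Hence
\begin{align}
 -\frac{\mathrm d}{\mathrm ds}D\bigl(\mu_s(\cdot+a_j)\,\big\|\,\mu_s\bigr)
 &=\sum_{i=1}^n\E\Bigl[r_j(Y_s)\log\frac{r_j(Y_s)}{r_j(Y_s+a_i)}-r_j(Y_s)+r_j(Y_s+a_i)\Bigr]\notag\\
 &\ge\sum_{i=1}^n\E\Bigl[\Bigl(\sqrt{r_j(Y_s+a_i)}-\sqrt{r_j(Y_s)}\Bigr)^2\Bigr]\label{eq:B2}\\
 &\ge\frac{1-B_j^2}{\pi_s(1-\pi_s)}\ \ge\ \frac{1-B_j}{s}.\label{eq:B3}
\end{align}
Here \eqref{eq:B2} uses $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$. The first step of \eqref{eq:B3} is the Efron--Stein inequality \cite{BLM13}. For i.i.d.\ Bernoulli($\pi_s$) bits and the unit vectors $\mathbf e_i$, it states that every real function $\varphi$ satisfies
\[
 \operatorname{Var}\varphi(Z_s)\le\pi_s(1-\pi_s)\sum_{i=1}^n\E\bigl[(\varphi(Z_s+\mathbf e_i)-\varphi(Z_s))^2\bigr].
\]
We apply it to $\varphi(x)=\sqrt{r_j(Ax)}$, whose variance is $1-B_j^2$. The second step of \eqref{eq:B3} uses $\pi_s\le s$ and $B_j\le1$. Averaging over $j$ proves \eqref{eq:second}.

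\emph{Item c).} Integrating \eqref{eq:second} and using the monotonicity of $B$ gives
\begin{equation}\label{eq:integrated}
 F'(t_2)\le F'(t_1)-\bigl(1-B(s)\bigr)\log\frac{t_2}{t_1},\qquad 0<t_1\le t_2\le s.
\end{equation}
The function $F$ is continuous at $0$ with $F(0)=0$, so $\int_0^1F'(sx)\,\mathrm dx=F(s)/s$. Put $t_1=s_1x$, $t_2=s_2x$ and $s=s_2$ in \eqref{eq:integrated}, and integrate over $x\in(0,1)$. The result is
\[
 \frac{F(s_2)}{s_2}\le\frac{F(s_1)}{s_1}-\bigl(1-B(s_2)\bigr)\log\frac{s_2}{s_1},
\]
which is Item~c).

\section{Proof of Lemma~\ref{lem:return}}
\label{app:return}

We use the logarithmic transformation of stochastic control \cite{Fleming78}, in which a transition probability is bounded below through the cost of steering the process to its target. Here the syndrome is steered away from zero and back by a mixture of the noise and its time reversal. The calculation below is self-contained.

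For $t\in[0,1)$, let
\[
 u:=4s(1-t),\qquad v:=4st,\qquad\sigma:=4st(1-t).
\]
Then $u+v=4s$, $\ \mathrm d\sigma/\mathrm dt=u-v$ and $\sigma\le s$. Define
\[
 \Psi(t):=\sum_y\mu_\sigma(y)\log\mu_{T(1-t)}(y).
\]
This function is continuous, and $\Psi(0)=\log\mu_T(0)$. As $t\to1$ with $A$, $s$ and $T$ fixed, $\mu_{T(1-t)}(0)\to1$. For $y\ne0$, we have $\mu_\sigma(y)=O(1-t)$ and $\mu_{T(1-t)}(y)\ge\pi_{T(1-t)}^{\,n}$. Hence $\Psi(t)\to0$, and
\begin{equation}\label{eq:C1}
 -\log\mu_T(0)=\int_0^1\Psi'(t)\,\mathrm dt.
\end{equation}

Fix $t\in(0,1)$. Let expectations be taken under $\mu_\sigma$, let $r_i$ be as in \eqref{eq:r} with $\sigma$ in place of $s$, and put
\[
 w_i(y):=\log\frac{\mu_{T(1-t)}(y+a_i)}{\mu_{T(1-t)}(y)},\qquad\lambda_i(y):=u+v\,r_i(y).
\]
Since $w_i(y+a_i)=-w_i(y)$, we have $\E[r_iw_i]=-\E[w_i]$, and so $(u-v)\E[w_i]=\E[\lambda_iw_i]$. By \eqref{eq:mu},
\begin{equation}\label{eq:C2}
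 \Psi'(t)=\sum_{i=1}^n\E\bigl[\lambda_iw_i-Te^{w_i}+T\bigr]\le\sum_{i=1}^n\E\Bigl[\lambda_i\log\frac{\lambda_i}{eT}+T\Bigr],
\end{equation}
where the inequality follows by maximizing pointwise over $w_i$.

The bound $\log(1+x)\le\sqrt x$ shows that, for $x,y>0$,
\[
 (x+y)\log(x+y)\le x\log x+y\log y+2\sqrt{xy}.
\]
We apply this to $\lambda_i=u+vr_i$ in \eqref{eq:C2}. Using $\E[r_i]=1$, \eqref{eq:first}, $2\sqrt{uv}\le4s$ and $B(\sigma)\le B(s)$, we obtain
\begin{equation}\label{eq:C3}
 \frac{\Psi'(t)}n\le T-4s\log(eT)+u\log u+v\log v+vF'(\sigma)+4sB(s).
\end{equation}

We now integrate over $t$. First,
\begin{equation}\label{eq:C4}
 \int_0^1(u\log u+v\log v)\,\mathrm dt=4s\log(4s)-2s.
\end{equation}
Next, $\sigma$ is invariant under $t\mapsto1-t$, and it equals $s(1-x^2)$ with $x=|1-2t|$. Therefore
\begin{align}
 \int_0^1vF'(\sigma)\,\mathrm dt&=2s\int_0^1F'\bigl(s(1-x^2)\bigr)\,\mathrm dx\notag\\
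 &\le2s\int_0^1\Bigl[F'\bigl(s(1-x)\bigr)-\bigl(1-B(s)\bigr)\log(1+x)\Bigr]\mathrm dx\label{eq:C5}\\
 &=2F(s)-2s\bigl(1-B(s)\bigr)\log\frac4e,\label{eq:C6}
\end{align}
where \eqref{eq:C5} follows from \eqref{eq:integrated}. Since $2\log(4/e)<1$, combining \eqref{eq:C1}, \eqref{eq:C3}, \eqref{eq:C4} and \eqref{eq:C6} gives
\[
 -\frac1n\log\mu_T(0)\le T+4s\log\frac{2s}{eT}+2F(s)+5sB(s).
\]
Substituting $F(s)=s\log(e/s)-s\,\ell(s)$ yields \eqref{eq:return}.

\end{document}
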